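# All Sobol' Main and Total Effects from a Bounded Number of Solves per Sample for Smooth, Stable Equations with Localized Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pick-freeze estimation of the Sobol' total effects of $d$ inputs takes $d+1$ model solves per Monte Carlo sample, and multifidelity estimators built on it pay this factor at every level of fidelity. This work removes the factor for models defined by an equation whose linearized and adjoint problems can be solved. We assume that the equation is uniformly well posed, that it and the output have bounded Lipschitz second derivatives, and that the independent inputs enter through terms of bounded overlap and bounded total size. We construct unbiased estimators of all unnormalized main, total, and Shapley effects whose expected number of solves per sample is bounded independently of $d$. The error for each input is governed by the residual which that input alone produces. For symmetric positive definite linear models with one random coefficient per element, element matrices of rank at most $k$, and the compliance as output, $2k+16$ solves per sample give every total effect with at most $3.5$ times the pick-freeze variance, for any mesh and any contrast. For resistor networks the same holds with 18 solves for every linear output. By comparison, a method that sees only output values needs of order $d$ high-fidelity runs in the worst case to reach a small constant relative error, even with a free surrogate whose correlation is arbitrarily close to one.

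## 1. Introduction.

Variance-based sensitivity analysis [23] is used to decide which uncertain inputs of a model matter. It is most needed when the inputs are numerous, for instance when every cell of a porous medium or every member of a structure has its own uncertain coefficient. Most indices are then small, and an estimate is informative only if its error is small on the scale of the index. Jansen's pick-freeze estimator of the total effect [12] has this property, as does Owen's estimator for small main effects [16] when interactions are weak. Like the other standard designs [22], however, they require at least one additional model run for each input and each sample.

Qian, Peherstorfer, O'Malley, Vesselinov, and Willcox [18] lower the cost by using low-fidelity models as control variates; see also [7, 11, 19]. Their work leaves two difficulties. Each sample still takes $d+2$ runs at every level, including the highest. Moreover, in their combustion example the multifidelity estimator does not improve on Monte Carlo for the small total indices. Replicated designs [26] and rank statistics [10] avoid the factor $d$ for main effects but do not give total effects. The floodgate method [2] avoids high-fidelity pick-freeze runs, but it returns intervals whose limiting width is the relative mean-squared error of the surrogate.

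In local sensitivity analysis the factor $d$ disappears, because one adjoint solve gives all partial derivatives. In global analysis, adjoints have been used to compute upper bounds on total effects [5, 24], to fit chaos expansions [13], and to build control variates for moments [4]. A Sobol' index depends on finite changes of the inputs, and the gradient at a point does not determine these.

Here we show that all $d$ finite changes can be estimated without bias from a bounded number of solves. The results concern unnormalized effects and assume exact solves.

- For smooth, uniformly well-posed equations whose inputs enter with bounded overlap (Assumption 2.2), Theorem 3.6 gives unbiased estimators of all main, total, and Shapley effects from $O(m)$ solves per sample in expectation. For input $j$, the variance exceeds that of exact pick-freeze by at most $O(\mathbb E[\Delta_j^4]/m)$, where $\Delta_j$ is an adjoint-weighted residual bound on the change caused by that input. The constants do not depend on $d$, the mesh, or the input distributions. The equation may be nonlinear and nonsymmetric, and one input may act on arbitrarily many unknowns.
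- For symmetric positive definite linear models the constants are explicit. Suppose that the output is the compliance and the element ranks or the coefficient ranges are bounded, or that the model is a network. Then a bounded number of solves reproduces the pick-freeze accuracy of every total effect, however small, up to a factor $3.5$ in variance (Theorem 4.3).
- Access to the equation cannot be replaced by a highly correlated surrogate, and under Assumption 2.2 alone $\Delta_j$ cannot be replaced by the true change (Proposition 5.1).

Our estimator has the control variate form of [18]. Each input has its own low-fidelity model, based on one Newton step. A randomized procedure evaluates all of these models together, and the high-fidelity model is run for an input with probability proportional to its squared residual. Weak inputs are therefore the cheapest ones, and no pilot statistics are needed.

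The closest earlier work comes from outside sensitivity analysis. Cunha et al. [6] express all single-element changes of a compliance through the Woodbury identity and Neumann series. Their exact formulas require diagonal blocks of an inverse. For small blocks these can be extracted from a sparse factorization [8], whereas we use solves only. Spielman and Srivastava [25] approximate all effective resistances of a network by random projection, an idea we use in Proposition 4.1. Approximate leave-one-out cross-validation [20] replaces refitting by a Newton step, and RandALO [15] evaluates the resulting rank-one formulas with the diagonal estimator of [3] and reduces the bias by extrapolation. We also use Neumann series with independent random factors [1], randomized truncation [21], and the Eyre–Milton series [9]. To our knowledge, it is new that nonlinear finite changes of arbitrary rank can be estimated without bias, each on its own scale, from a number of solves independent of $d$.

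Section 2 introduces the sensitivity measures and the class of models. Section 3 constructs and analyzes the estimators. Section 4 treats examples and gives explicit constants, and section 5 proves the lower bounds. Section 6 concludes.

## 2. Setting.

Subsection 2.1 expresses the sensitivity measures through one-at-a-time differences. Subsection 2.2 describes the models and how their cost is counted.

### 2.1. Variance-based sensitivity measures.

Let $Z=(Z_1,\dots,Z_d)$ have independent components with arbitrary distributions, and let $f(Z)$ have a finite fourth moment. Write $f=\sum_A f_A$ for the ANOVA decomposition over subsets $A\subseteq\{1,\dots,d\}$, and let $\sigma_A^2=\operatorname{Var}[f_A]$. The unnormalized main, total, and Shapley [17] effects are

$$V_j=\sigma_{\{j\}}^2,\qquad T_j=\sum_{A\ni j}\sigma_A^2,\qquad \Phi_j=\sum_{A\ni j}\frac{\sigma_A^2}{|A|}.$$

The indices are obtained by dividing by $\operatorname{Var}[f(Z)]$. This common factor can be estimated from one run per sample and does not affect rankings.

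For input vectors $z,z'$, let $z^{(j)}$ be $z$ with its $j$th component replaced by $z'_j$, and put

$$D_j(z,z')=f(z^{(j)})-f(z).$$

Let $Z',Z''$ be independent copies of $Z$. Inside expectations over the inputs, $D_j$ means $D_j(Z,Z')$. Jansen's estimator averages $\frac12D_j^2$, which has mean $T_j$ and variance

$$\nu_j:=\operatorname{Var}[\tfrac12D_j^2].$$

If $T_j>0$, then $\nu_j=(\kappa_j-1)T_j^2$, where $\kappa_j=\mathbb E[D_j^4]/\mathbb E[D_j^2]^2$. The variance $\nu_j$, obtained for all $j$ with $d+1$ runs, is our benchmark.

For $\theta\in[0,1]$, let $Z^\theta$ take each component independently from $Z$ with probability $\theta$ and from $Z''$ otherwise. Define

$$D_j^\theta=D_j(Z^\theta,Z')-D_j(Z^\theta,Z),\qquad Y_j^\circ=\tfrac12D_jD_j^\theta. \tag{1}$$

The case $\theta=1$ is Jansen's estimator, and $\theta=0$ is a variant of the estimator in [16]. We need the following elementary facts.

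**Lemma 2.1.**

(a) *$\mathbb E[Y_j^\circ]=\sum_{A\ni j}\theta^{|A|-1}\sigma_A^2$. The mean is thus $V_j$ for $\theta=0$, $T_j$ for $\theta=1$, and $\Phi_j$ if $\theta$ is drawn uniformly from $[0,1]$.*

(b) *$\mathbb E[D_j^4]\le8\nu_j$.*

(c) *$D_j^\theta$ has the law of $D_j$. If $F(z,z')\ge0$ depends on $z'$ only through $z'_j$ and vanishes when $z'_j=z_j$, then $\mathbb E[F(Z^\theta,Z)]\le\mathbb E[F(Z^\theta,Z')]=\mathbb E[F(Z,Z')]$.*

*Proof.* Both $D_j$ and $D_j^\theta$ are the change of $f$ when input $j$ moves from $Z_j$ to $Z'_j$. The other inputs are taken from $Z$ in the first case and from $Z^\theta$ in the second. The two therefore have the same law, and only ANOVA terms containing $j$ contribute to them.

The product of two different terms has mean zero, by integration over an input that occurs in just one of them. The product of the two terms indexed by $A$ has mean $2\sigma_A^2$ if all inputs in $A\setminus\{j\}$ are retained, and zero otherwise. This proves (a).

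Given the inputs other than $j$, $D_j$ is a difference of two independent copies of a variable with some variance $v$ and fourth central moment $\mu_4\ge v^2$. Its conditional fourth moment is $2\mu_4+6v^2\ge8v^2$. Hence $\mathbb E[D_j^4]\ge8\mathbb E[v]^2=2\mathbb E[D_j^2]^2$, which gives (b).

Finally, $(Z^\theta,Z')$ has the law of $(Z,Z')$. If input $j$ is retained, then $F(Z^\theta,Z)=0$. Given that it is not retained, $(Z^\theta,Z_j)$ has the law of $(Z,Z'_j)$. This completes (c). ∎

### 2.2. Models defined by an equation.

Let $\mathcal U,\mathcal H_1,\dots,\mathcal H_d$ be real separable Hilbert spaces. The state $u(z)\in\mathcal U$ and the output are defined by

$$R(z,u(z))=0,\qquad R(z,v)=R_0(v)+\sum_{j=1}^dG_j^*\phi_j(z_j,v),\qquad f(z)=Q(u(z)). \tag{2}$$

Here $R_0:\mathcal U\to\mathcal U$, $\phi_j(z_j,\cdot):\mathcal U\to\mathcal H_j$, and $G_j:\mathcal U\to\mathcal H_j$ is linear. Typically $G_j$ restricts a function and its gradient to the region where input $j$ acts. The symbol $\partial$ denotes differentiation in the state. The dependence on $z$ is only assumed to be measurable.

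**Assumption 2.2.** *There are constants $\Lambda\ge1$ and $0\le L\le\Lambda$ such that the following hold for all $z,z',v,j$.*

(i) *Bounded overlap: $\sum_i\|G_iv\|^2\le\|v\|^2$, and $\partial\phi_j(z_j,v)=S_j(z_j,v)G_j$ for an operator on $\mathcal H_j$ with $\|S_j(z_j,v)\|\le\Lambda$.*

(ii) *Stability: $R(z,\cdot)$ is a bijection with $\Lambda$-Lipschitz inverse, and $\partial R(z,v)$ has an inverse of norm at most $\Lambda$.*

(iii) *Smoothness: the second derivatives of $R(z,\cdot)$, $\phi_j(z_j,\cdot)$, and $Q$ are bounded by $L$ and are $L$-Lipschitz.*

(iv) *Bounded data: $\|\nabla Q(u(z))\|\le\Lambda$ and $\sum_i\|\phi_i(z'_i,u(z))\|^2\le\Lambda^2$.*

The algorithm is given $\Lambda$. In section 3, $C$ and the constants implied by $O(\cdot)$ depend only on $\Lambda$.

A *solve* is the solution of either the state equation or one linear system with $\partial R(z,v)$ or its adjoint. Our algorithms perform a bounded number of *sweeps* per solve. A sweep evaluates every $\phi_j$ once, applies every $G_j$ or $S_j$ or their adjoints once, or evaluates $Q$, its gradient, or a Hessian-vector product. When the inputs act on disjoint parts of a mesh, a sweep costs about as much as one residual assembly.

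## 3. Multifidelity global sensitivity analysis approach.

Assumption 2.2 holds throughout this section. In subsections 3.1–3.3 we fix $z,z'$ and estimate the $d$ numbers $D_j=D_j(z,z')$. Expectations there refer only to the randomness of the algorithm.

Two solves give the state and the adjoint state,

$$u=u(z),\qquad J=\partial R(z,u),\qquad p=J^{-*}\nabla Q(u).$$

For each input, set

$$r_j=\phi_j(z'_j,u)-\phi_j(z_j,u),\qquad S_j=S_j(z'_j,u)-S_j(z_j,u),$$

and define its scale by

$$\Delta_j=\Delta_j(z,z')=\|r_j\|\big(\|G_jp\|+L\|r_j\|\big). \tag{3}$$

The assumption and the Cauchy–Schwarz inequality give

$$\|p\|\le\Lambda^2,\qquad\|S_j\|\le2\Lambda,\qquad\sum_j\|r_j\|^2\le4\Lambda^2,\qquad\sum_j\Delta_j\le6\Lambda^3. \tag{4}$$

In particular, the average of the scales is $O(1/d)$.

### 3.1. A low-fidelity model for each input.

Let $J_j=\partial R(z^{(j)},u)=J+G_j^*S_jG_j$. Since $R(z^{(j)},u)=G_j^*r_j$, the Newton step from $u$ toward $u(z^{(j)})$ is $\delta_j=-J_j^{-1}G_j^*r_j$. Let $H$ be the Hessian of the Lagrangian at the base point,

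$$\langle v,Hw\rangle=\partial^2Q(u)[v,w]-\langle p,\partial^2R(z,u)[v,w]\rangle .$$

It satisfies $\|H\|\le CL$ and is the same for all inputs. Our low-fidelity model of $D_j$ is

$$\ell_j=\langle\nabla Q(u),\delta_j\rangle+\tfrac12\langle\delta_j,H\delta_j\rangle. \tag{5}$$

We rewrite it on $\mathcal H=\bigoplus_j\mathcal H_j$. Let $Gv=(G_jv)_j$, so that $\|G\|\le1$, and define

$$B=GJ^{-1}G^*,\qquad M=GJ^{-*}HJ^{-1}G^*,\qquad K_j=I+S_jB_{jj}.$$

The subscript $jj$ denotes a diagonal block. The identities $J^{-1}-J_j^{-1}=J^{-1}G_j^*S_jG_jJ_j^{-1}=J_j^{-1}G_j^*S_jG_jJ^{-1}$ show that

$$K_j^{-1}=I-S_jG_jJ_j^{-1}G_j^*,\qquad\text{so}\qquad\|K_j^{-1}\|\le\alpha:=1+2\Lambda^2. \tag{6}$$

From $J_jJ^{-1}G_j^*=G_j^*K_j$ we obtain $\delta_j=-J^{-1}G_j^*K_j^{-1}r_j$, and therefore

$$\ell_j=-\langle G_jp,K_j^{-1}r_j\rangle+\tfrac12\langle r_j,K_j^{-*}M_{jj}K_j^{-1}r_j\rangle. \tag{7}$$

The next lemma shows that, on the scale $\Delta_j$, the model improves as the input becomes weaker.

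**Lemma 3.1.** *We have $|D_j-\ell_j|\le C\|r_j\|\Delta_j$ and $|D_j|\le C\Delta_j$.*

*Proof.* Let $e=u(z^{(j)})-u$. Stability gives $\|e\|,\|\delta_j\|\le\Lambda\|r_j\|$. Define $\rho$ by

$$0=R(z^{(j)},u+e)=G_j^*r_j+J_je+\rho .$$

Then $e-\delta_j=-J_j^{-1}\rho$, and Taylor's theorem gives

$$\|\rho\|\le\tfrac L2\|e\|^2,\qquad\big\|\rho-\tfrac12\partial^2R(z^{(j)},u)[e,e]\big\|\le\tfrac L6\|e\|^3 .$$

Let $\tilde p=J_j^{-*}\nabla Q(u)$. Since $J_j^*(\tilde p-p)=-G_j^*S_j^*G_jp$, we have $\|\tilde p-p\|\le C\|G_jp\|$. Thus

$$\langle\nabla Q(u),e-\delta_j\rangle=-\langle\tilde p,\rho\rangle=-\langle p,\rho\rangle+O(L\|G_jp\|\|e\|^2).$$

By (2), $\partial^2R(z^{(j)},u)[e,e]-\partial^2R(z,u)[e,e]=G_j^*w$ for some $w$ with $\|w\|\le2L\|e\|^2$. Hence

$$\langle p,\rho\rangle=\tfrac12\langle p,\partial^2R(z,u)[e,e]\rangle+O(L\|G_jp\|\|e\|^2+L\|e\|^3).$$

Inserting both relations into the second-order expansion of $Q(u+e)-Q(u)$ gives

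$$D_j=\langle\nabla Q(u),\delta_j\rangle+\tfrac12\langle e,He\rangle+O\big(L\|r_j\|^2(\|G_jp\|+\|r_j\|)\big).$$

Because $\|e-\delta_j\|\le C\|r_j\|^2$, replacing $e$ by $\delta_j$ in the quadratic term changes it by $O(L\|r_j\|^3)$. Since $L\le\Lambda$, the first claim follows. By (6), (7), and $\|M\|\le CL$, we have $|\ell_j|\le C\Delta_j$. Together with $\|r_j\|\le2\Lambda$, this gives the second claim. ∎

### 3.2. Evaluating all low-fidelity models at once.

Direct evaluation of (5) takes one solve per input. To avoid this, let $\Xi=\bigoplus_j\xi_jI$, where the $\xi_j$ are independent uniform signs. For any operator $B$ on $\mathcal H$,

$$\mathbb E[\Xi B\Xi]=\bigoplus_jB_{jj},\qquad\|\Xi B\Xi\|=\|B\|. \tag{8}$$

Expectations of operators are understood weakly. With $S=\bigoplus_jS_j$ and $K=\bigoplus_jK_j$, the random operator

$$\hat K=I+S\,\Xi B\Xi$$

has mean $K$ and norm at most $\alpha$. Applying $\hat K$ or $\hat K^*$ takes one solve. We first turn it into an unbiased inverse.

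**Lemma 3.2.** *Let $\alpha>1$, $\|K^{-1}\|\le\alpha$, $\mathbb E[\hat K]=K$, and $\|\hat K\|\le\alpha$. There is a random operator $X$ such that*

$$\mathbb E[X]=K^{-1},\qquad\mathbb E\|X^*a\|^2\le4\alpha^6\|a\|^2\quad\text{for all }a .$$

*Applying $X$ takes on average at most $4\alpha^8$ applications of independent copies of $\hat K$ or $\hat K^*$.*

*Proof.* Put $\gamma=\alpha^{-6}$ and $\lambda=(1-\alpha^{-8})^{1/2}$, so that $1-\lambda\ge\alpha^{-8}/2$. For independent copies $\hat K_1,\hat K_2$ of $\hat K$, let $W=I-\gamma\hat K_1^*\hat K_2$. Then $\mathbb E[W]=I-\gamma K^*K$ and

$$\mathbb E\|W^*a\|^2\le\|a\|^2-2\gamma\|Ka\|^2+\gamma^2\alpha^4\|a\|^2\le\lambda^2\|a\|^2 .$$

Draw $N$ with $\mathbb P(N=n)=(1-\lambda)\lambda^n$ for $n\ge0$. With copies $W_i$ of $W$ and all factors independent, set

$$X=\frac{\gamma}{(1-\lambda)\lambda^N}\,W_1\cdots W_N\hat K^* .$$

Conditioning on the factors one at a time gives

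$$\mathbb E\|X^*a\|^2\le\sum_{n\ge0}\frac{\gamma^2\alpha^2\lambda^{2n}}{(1-\lambda)\lambda^n}\|a\|^2=\frac{\gamma^2\alpha^2}{(1-\lambda)^2}\|a\|^2\le4\alpha^6\|a\|^2 .$$

The mean may therefore be computed term by term. Since $\alpha^{-8}I\preceq\gamma K^*K\preceq I$,

$$\mathbb E[X]=\gamma\sum_{n\ge0}(I-\gamma K^*K)^nK^*=K^{-1}.$$

The expected number of applications is $2\mathbb E[N]+1=(1+\lambda)/(1-\lambda)\le4\alpha^8$. ∎

Next we extract $d$ bilinear forms from a single application of a random operator $X$. Given $a,b\in\mathcal H$, put $\hat b_i=b_i/\|b_i\|$, with $\hat b_i=0$ if $b_i=0$. Draw fresh independent uniform signs $\eta_i$, let $w=(\eta_i\hat b_i)_i$, and define

$$P_j(X;a,b)=\eta_j\|b_j\|\,\langle a_j,(Xw)_j\rangle,\qquad j=1,\dots,d. \tag{9}$$

Normalizing each block prevents strong inputs from swamping weak ones. Although $\|w\|^2$ can equal $d$, no factor $d$ enters the error.

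**Lemma 3.3.** *Suppose that $\mathbb E\|X^*v\|^2\le\mu\|v\|^2$ for all $v$. Then for every $j$,*

$$\mathbb E[P_j]=\langle a_j,(\mathbb E X)_{jj}b_j\rangle,\qquad\mathbb E[P_j^2]\le\mu\|a_j\|^2\|b_j\|^2 .$$

*Proof.* Regard $a_j$ as an element of $\mathcal H$ with a single nonzero block. Then

$$P_j=\|b_j\|\sum_i\eta_i\eta_j\langle(X^*a_j)_i,\hat b_i\rangle .$$

Given $X$, the mean is $\langle a_j,X_{jj}b_j\rangle$ and the second moment is

$$\|b_j\|^2\sum_i\langle(X^*a_j)_i,\hat b_i\rangle^2\le\|b_j\|^2\|X^*a_j\|^2 .$$

Averaging over $X$ proves both claims. ∎

Let $X$ and $\tilde X$ be given by Lemma 3.2 for $\hat K$ and $\hat K^*$, respectively, and take $X,\tilde X,\Xi$ independent. With $r=(r_j)_j$, define

$$\tilde\ell_j=-P_j(X;Gp,r)+\tfrac12P_j(\tilde X\,\Xi M\Xi\,X;r,r). \tag{10}$$

**Proposition 3.4.** *The vector $(\tilde\ell_1,\dots,\tilde\ell_d)$ takes at most $C$ solves on average. For every $j$, $\mathbb E[\tilde\ell_j]=\ell_j$ and $\mathbb E[\tilde\ell_j^2]\le C\Delta_j^2$.*

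*Proof.* Applying $M$ takes two solves, so the cost follows from Lemma 3.2. By independence and (8), the operator $\tilde X\Xi M\Xi X$ has mean $\bigoplus_jK_j^{-*}M_{jj}K_j^{-1}$. Conditioning successively shows that it satisfies the hypothesis of Lemma 3.3 with $\mu=(4\alpha^6)^2\|M\|^2\le CL^2$. Lemma 3.3 and (7) now give the mean, and they bound the second moment by $C\|G_jp\|^2\|r_j\|^2+CL^2\|r_j\|^4\le C\Delta_j^2$. ∎

### 3.3. Model management.

It remains to remove the bias $D_j-\ell_j$ by running the high-fidelity model. Fix an integer $m\ge1$. Draw independent copies $\tilde\ell^{(1)},\dots,\tilde\ell^{(m)}$ of (10) and, independently, Bernoulli variables $\beta_j$ with means

$$\pi_j=\min\{1,\,m\|r_j\|^2\}.$$

Our multifidelity estimator of the pick-freeze differences is

$$\hat D_j=\frac1m\sum_{i=1}^m\tilde\ell_j^{(i)}+\frac{\beta_j}{\pi_j}(D_j-\ell_j). \tag{11}$$

The last term is computed only when $\beta_j=1$. If $r_j=0$, then $D_j=0$ and we set $\hat D_j=0$.

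**Theorem 3.5.** *Under Assumption 2.2, for all $z,z'$ and $m\ge1$, computing $(\hat D_1,\dots,\hat D_d)$ takes at most $Cm$ solves on average, and*

$$\mathbb E[\hat D_j]=D_j,\qquad\operatorname{Var}[\hat D_j]\le\frac{C\Delta_j^2}{m}\qquad\text{for every }j .$$

*Proof.* Unbiasedness follows from Proposition 3.4. Each selected input needs one nonlinear solve for $D_j$ and one linear solve for (5). By (4), the expected number of selected inputs is $\sum_j\pi_j\le4\Lambda^2m$. With Proposition 3.4, this proves the cost bound.

The two terms of (11) are independent, and the first has variance at most $C\Delta_j^2/m$. The second has variance zero if $\pi_j=1$. Otherwise, by Lemma 3.1, its variance is at most

$$\frac{(D_j-\ell_j)^2}{\pi_j}\le\frac{C\|r_j\|^2\Delta_j^2}{m\|r_j\|^2}=\frac{C\Delta_j^2}{m}.\qquad∎$$

### 3.4. Sensitivity estimation.

We now draw the inputs as in subsection 2.1 and replace the three differences in (1) by three conditionally independent runs of (11):

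$$Y_j=\tfrac12\hat D_j(Z,Z')\big(\hat D_j(Z^\theta,Z')-\hat D_j(Z^\theta,Z)\big). \tag{12}$$

For $\theta=1$ the last run returns zero and is omitted.

**Theorem 3.6.** *Under Assumption 2.2, one sample of $(Y_1,\dots,Y_d)$ takes at most $Cm$ solves on average. For every $j$, $Y_j$ is unbiased for $V_j$, $T_j$, or $\Phi_j$ according as $\theta=0$, $\theta=1$, or $\theta$ is uniform. With $\Delta_j=\Delta_j(Z,Z')$,*

$$\operatorname{Var}[Y_j]\le\operatorname{Var}[Y_j^\circ]+\frac Cm\mathbb E[\Delta_j^4],\qquad\operatorname{Var}[Y_j^\circ]\le\tfrac14\mathbb E[D_j^4]\le C\,\mathbb E[\Delta_j^4]. \tag{13}$$

*If in addition $\mathbb E[\Delta_j^4]\le c_0\mathbb E[D_j^4]$, then the total effect estimator satisfies $\operatorname{Var}[Y_j]\le(1+Cc_0/m)\nu_j$. The constant $C$ depends only on $\Lambda$.*

*Proof.* The cost follows from Theorem 3.5. Given the inputs, the two factors in (12) are independent with means $D_j$ and $D_j^\theta$. The conditional mean of $Y_j$ is thus $Y_j^\circ$, and Lemma 2.1(a) gives unbiasedness.

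Let $v_1,v_2$ be the conditional variances of the two factors. By Theorem 3.5 and Lemma 3.1, the conditional variance of $Y_j$ is

$$\tfrac14\big(D_j^2v_2+(D_j^\theta)^2v_1+v_1v_2\big)\le\frac Cm\Delta_j(Z,Z')^2\big(\Delta_j(Z^\theta,Z')^2+\Delta_j(Z^\theta,Z)^2\big).$$

By the Cauchy–Schwarz inequality and Lemma 2.1(c) with $F=\Delta_j^4$, its expectation is at most $C\mathbb E[\Delta_j^4]/m$. This proves the first bound in (13). The second follows from the Cauchy–Schwarz inequality and Lemmas 2.1(c) and 3.1. The last claim follows from Lemma 2.1(b). ∎

Averaging $n$ samples thus estimates all effects from $O(n)$ solves, with root mean-squared error $O(\mathbb E[\Delta_j^4]^{1/2}n^{-1/2})$ for input $j$. The additional condition in the theorem says that the change in the output does not cancel far below its residual bound.

## 4. Analytical examples.

Subsection 4.1 verifies Assumption 2.2 for partial differential equations. The constant $C$ above is polynomial in $\Lambda$ but large, so subsection 4.2 gives simpler estimators with explicit constants for symmetric linear models.

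### 4.1. Convection-diffusion-reaction problems.

On a bounded domain $\Omega$ of dimension at most three, consider

$$-\nabla\cdot(a\nabla u)+b\cdot\nabla u+c\,g(u)=h,\qquad u|_{\partial\Omega}=0 .$$

Partition $\Omega$ into arbitrary measurable sets $\Omega_1,\dots,\Omega_d$, and let $z_j$ determine the fields $a,c,h$ on $\Omega_j$. Assume that these fields are uniformly bounded, that $a$ is uniformly positive definite, and that $c\ge0$. Let $b$ be fixed, bounded, and divergence free. Let $g$ be nondecreasing, with bounded first, second, and third derivatives, and let $Q$ be a bounded linear functional.

Take for $\mathcal U$ any closed subspace of $H_0^1(\Omega)$, such as a finite element space, with the $H^1$ norm. Let $R_0$ be the convection term, and set

$$G_jv=(\nabla v,v)|_{\Omega_j},\qquad\phi_j(z_j,v)=(a\nabla v,\;c\,g(v)-h)|_{\Omega_j},$$

with $L^2$ norms on $\mathcal H_j$. We check the four conditions.

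- Condition (i) holds with $S_j=\operatorname{diag}(a,cg'(v))$.
- The map $R(z,\cdot)$ is Lipschitz and, by Poincaré's inequality, strongly monotone. This gives (ii).
- Condition (iii) follows from the embedding of $H^1_0(\Omega)$ in $L^4(\Omega)$ and $L^6(\Omega)$, which bounds products of two or three functions in $L^2$.
- Condition (iv) follows from the bound on $\|u(z)\|$ implied by (ii).

No constant depends on the partition or on the mesh. If $u$, $p$, and their gradients are also uniformly bounded pointwise, then $\Delta_j=O(|\Omega_j|)$. For equal cells, the error of every estimated effect is then $O(d^{-2}n^{-1/2})$ after $O(n)$ solves.

Overlapping inputs are covered too. Consider pure diffusion with scalar coefficient $a=a_0+\sum_jz_j\psi_j$, where $|z_j|\le1$ and $\sum_j|\psi_j|\le\vartheta a_0$ for some $\vartheta<1$. The assumption holds in the energy norm of $a_0$, with $G_jv=|\psi_j|^{1/2}\nabla v$ and $\phi_j=z_j\operatorname{sign}(\psi_j)G_jv$. When the $\psi_j$ have global support, the number of solves remains bounded, but the cost of a sweep grows with $d$.

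### 4.2. Symmetric linear models.

Let all spaces be finite dimensional, and consider

$$J(z)u=h,\qquad J(z)=\sum_jz_jG_j^*G_j,\qquad f(z)=\langle q,u\rangle, \tag{14}$$

where $z_j>0$ and $\sum_jG_j^*G_j$ is invertible. Assumption 2.2 is not required here. Resistor networks and trusses have $\dim\mathcal H_j=1$. Linear tetrahedral elements with one coefficient each have $\dim\mathcal H_j\le3$ for diffusion and $\dim\mathcal H_j\le6$ for elasticity. The choice $q=h$ gives the compliance, or dissipated energy.

Fix $z,z'$ and let $F=(z_j^{1/2}G_j)_j$. Then $J=F^*F$, and $\Pi=FJ^{-1}F^*$ is an orthogonal projection that can be applied with one solve. Set

$$a=FJ^{-1}q,\qquad b=FJ^{-1}h,\qquad t_j=z'_j/z_j-1,\qquad K_j=I+t_j\Pi_{jj}.$$

Since $t_j>-1$, the matrix $K_j$ is positive definite. The Newton step is exact for a linear equation, so the algebra leading to (7) gives

$$D_j=-t_j\langle a_j,K_j^{-1}b_j\rangle. \tag{15}$$

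Define

$$\bar\Delta_j=|t_j|\langle a_j,K_j^{-1}a_j\rangle^{1/2}\langle b_j,K_j^{-1}b_j\rangle^{1/2}.$$

If $q=h$ or $\dim\mathcal H_j=1$, then $\bar\Delta_j=|D_j|$. The next two propositions count solves beyond the two needed for $a$ and $b$.

**Proposition 4.1.** *If $\dim\mathcal H_j\le k$ for all $j$, then $k+7$ solves give unbiased estimators of all $D_j$ with $\operatorname{Var}[\hat D_j]\le\bar\Delta_j^2/2$.*

*Proof.* For a standard Gaussian vector $\xi\in\mathcal H$, the vectors $\Pi\xi$ and $\xi-\Pi\xi$ are independent. Hence

$$g_j=(\xi-\Pi\xi)_j+(1+t_j)^{1/2}(\Pi\xi)_j$$

is centered Gaussian with covariance $(I-\Pi_{jj})+(1+t_j)\Pi_{jj}=K_j$. One solve produces $g_j$ for all $j$. Take $n=k+7$ independent draws, let $k_j=\dim\mathcal H_j$, and put

$$W_j=\sum_{i=1}^ng_j^{(i)}g_j^{(i)\top},\qquad X_j=(n-k_j-1)W_j^{-1},\qquad\hat D_j=-t_j\langle a_j,X_jb_j\rangle .$$

The matrix $W_j$ is Wishart. For fixed $v\ne0$, the ratio $\langle v,K_j^{-1}v\rangle/\langle v,W_j^{-1}v\rangle$ has the $\chi^2$ distribution with $s=n-k_j+1\ge8$ degrees of freedom [14, Theorem 3.2.12]. The variable $(s-2)/\chi_s^2$ has mean one and variance $2/(s-4)\le1/2$. Writing $|v|^2=\langle v,K_j^{-1}v\rangle$, we conclude that $\langle v,X_jv\rangle$ has mean $|v|^2$ and standard deviation at most $|v|^2/\sqrt2$.

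By polarization, $\mathbb E[X_j]=K_j^{-1}$. For $|v|=|w|=1$, polarization also bounds the standard deviation of $\langle v,X_jw\rangle$ by

$$\frac{|v+w|^2+|v-w|^2}{4\sqrt2}=\frac1{\sqrt2}.$$

Rescaling $v$ and $w$ proves the claim. ∎

The ranks may instead be arbitrary if each input has a bounded relative range.

**Proposition 4.2.** *Let $\omega>1$ and suppose that $\omega^{-1}\le z'_j/z_j\le\omega$ for all $j$. Then, on average, $\lceil4\omega^2\rceil(\omega-1)/2$ solves give unbiased estimators of all $D_j$ with $\operatorname{Var}[\hat D_j]\le\bar\Delta_j^2/2$.*

*Proof.* Let $U=I-2\Pi$, which is orthogonal, and let $c_j=t_j/(2+t_j)$. Then $|c_j|\le c:=(\omega-1)/(\omega+1)$ and

$$t_jK_j^{-1}=2c_j(I-c_jU_{jj})^{-1}.$$

In particular, $\bar\Delta_j\ge2|c_j|\|a_j\|\|b_j\|/(1+c)$. Let $\Gamma=\bigoplus_j(c_j/c)I$, and let $U_1,U_2,\dots$ be independent copies of $\Xi U\Xi$. Draw $N$ independently with $\mathbb P(N\ge i)=c^i$, and put

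$$X=\sum_{i=0}^N\Gamma^iU_i\cdots U_1 .$$

By (8), $\mathbb E[X]=\bigoplus_j(I-c_jU_{jj})^{-1}$. Applying $X$ takes $N$ solves, and $\mathbb E[N]=(\omega-1)/2$. Moreover,

$$\mathbb E\|X\|^2\le\mathbb E[(N+1)^2]=\frac{1+c}{(1-c)^2}.$$

By Lemma 3.3 and (15), $-2c_jP_j(X;a,b)$ is unbiased for $D_j$, and its second moment is at most $(1+c)^3(1-c)^{-2}\bar\Delta_j^2\le2\omega^2\bar\Delta_j^2$. Averaging $\lceil4\omega^2\rceil$ independent copies completes the proof. ∎

**Theorem 4.3.** *Consider (14) with independent positive inputs and $\mathbb E[f(Z)^4]<\infty$. Suppose that $q=h$, or that every $\mathcal H_j$ is one dimensional. Then all total effects have unbiased estimators with*

$$\operatorname{Var}[Y_j]\le3.5\,\nu_j\qquad\text{for every }j,$$

*at the following cost per sample:*

(a) *at most $2k+16$ solves, if $\dim\mathcal H_j\le k$ for all $j$;*

(b) *at most $4\omega^3$ solves on average, if any two values of the same input have ratio at most $\omega$.*

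*In either case, at most twice as many solves give unbiased estimators of all main effects, or of all Shapley effects, with variance at most $6\nu_j$.*

*Proof.* Use (12) with the estimators of Proposition 4.1 or 4.2. Unbiasedness follows as in Theorem 3.6. For $\theta=1$ there are two runs at the same base point. They take $2+2(k+7)$ solves in case (a), and $2+\lceil4\omega^2\rceil(\omega-1)\le4\omega^3$ on average in case (b). For other $\theta$ there are three runs at two base points.

Since $\bar\Delta_j=|D_j|$, each run has conditional variance at most half its squared mean. For $\theta=1$, Lemma 2.1(b) therefore gives

$$\operatorname{Var}[Y_j]\le\nu_j+\tfrac14\big(\tfrac94-1\big)\mathbb E[D_j^4]\le3.5\,\nu_j .$$

For general $\theta$, the Cauchy–Schwarz inequality and Lemma 2.1(b)–(c) give

$$\mathbb E[Y_j^2]\le\tfrac38\,\mathbb E\Big[D_j^2\Big((D_j^\theta)^2+\tfrac12D_j(Z^\theta,Z')^2+\tfrac12D_j(Z^\theta,Z)^2\Big)\Big]\le\tfrac34\mathbb E[D_j^4]\le6\nu_j.\qquad∎$$

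Theorem 4.3 yields a guarantee for ranking. Suppose that $\kappa_j\le\kappa$ for all inputs with $T_j>0$; the same quantity controls the sample size of Jansen's estimator. Take the median of $\lceil8\log(d/\delta)\rceil$ averages of $\lceil14\kappa/\varepsilon^2\rceil$ samples each. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-\delta$ every $T_j$ is estimated within a factor $1\pm\varepsilon$. For a network this takes $O(\kappa\varepsilon^{-2}\log(d/\delta))$ solves in total, however small the indices are.

## 5. Lower bounds.

We now show that relative accuracy requires both access to the equation and some restriction on cancellation. Let $d\ge2$, let each $Z_j$ be uniform on $\{\frac12,1\}$, and fix $\eta>0$. For unknown $c=(c_2,\dots,c_d)$ with $\|c\|\le\eta$, consider

$$f_c(z)=\frac1{z_1}+\sum_{j=2}^d\frac{c_j}{z_j}.$$

This is a network of the form (14). It has $T_j=c_j^2/4$ for $j\ge2$, and $\nu_j=T_j^2$. Theorem 4.3 therefore attains relative root mean-squared error $\varepsilon$ with $18\lceil3.5/\varepsilon^2\rceil$ solves. The surrogate $1/z_1$ has correlation at least $(1+\eta^2)^{-1/2}$ with $f_c$.

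**Proposition 5.1.**

(a) *Suppose that an adaptive randomized algorithm uses the surrogate freely and evaluates $f_c$ at most $n$ times in expectation. If $\mathbb E[(\hat T_j-T_j)^2]\le\varepsilon^2T_j^2$ for all $j$ and all $\|c\|\le\eta$, then*

$$n\ge\big(1-\sqrt{3/2}\,\varepsilon\big)(d-1).$$

(b) *There is a family of models satisfying Assumption 2.2 with $\Lambda=2$ and $L=1$, all with the same known state equation and with $\nu_j=T_j^2$, for which the same bound holds for the number of points at which $Q$ or any of its derivatives is evaluated.*

*Proof.* (a) Write $d'=d-1$ and $\hat y_j=4\hat T_j$. We make two changes that do not increase the error when $\|c\|\le\eta$. We clip $\hat y_j$ to $[0,\eta^2]$. If the algorithm reaches $d'$ evaluations, we stop it and let it return the exact answer. We extend it arbitrarily to responses that cannot occur for $\|c\|\le\eta$. Let $N\le d'$ be its number of evaluations.

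Draw $c$ from the Gaussian distribution with mean zero and covariance $\sigma^2I$. Each evaluation reveals one linear functional of $c$, chosen from earlier responses and independent randomness. The posterior after $N$ evaluations is thus Gaussian with covariance $\sigma^2P$, where $P$ is an orthogonal projection of rank at least $d'-N$. The posterior variance of $c_j^2$ is at least $2\sigma^4P_{jj}^2$. Applying this on the event $N<d'$, and using the inequalities of Cauchy–Schwarz and Jensen, we obtain

$$\sum_{j\ge2}\mathbb E[(\hat y_j-c_j^2)^2]\ge\frac{2\sigma^4}{d'}\big(d'-\mathbb E[N]\big)^2 .$$

The event $\|c\|\le\eta$ contributes at most $3\varepsilon^2\sigma^4d'$ to the left side. Its complement contributes at most $d'\,\mathbb E[\|c\|^4\mathbf 1_{\|c\|>\eta}]$, which is $o(\sigma^4)$ as $\sigma\to0$. Also $\mathbb E[N]\le n+o(1)$. If $n<d'$, it follows that $2(1-n/d')^2\le3\varepsilon^2$, which is the claim. If $n\ge d'$, there is nothing to prove.

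(b) On $\mathbb R^d$ take $G_jv=v_j$, $\phi_j(z_j,v)=z_jv_j$, and $R_0=-d^{-1/2}(1,\dots,1)$. Choose a smooth bump function $\zeta$ with $\zeta(0)=1$ whose translates to the $2^d$ states $u(z)$ have disjoint supports. Set

$$Q_c(v)=\tau\sum_zf_c(z)\,\zeta(v-u(z)).$$

For sufficiently small $\tau>0$, the first three derivatives of $Q_c$ are bounded by one for all $\|c\|\le\eta$. Assumption 2.2 then holds with $\Lambda=2$ and $L=1$, and the output is $\tau f_c$. At any point, $Q_c$ and all its derivatives are determined by at most one value of $f_c$, so part (a) applies. ∎

Part (a) is consistent with the behavior reported in [18]: a high correlation between two models need not help with their small indices. Part (b) shows that $\Delta_j$ cannot be replaced by $|D_j|$ in Theorem 3.6.

## 6. Conclusions.

For smooth, uniformly well-posed equations whose inputs enter with bounded overlap, all unnormalized main, total, and Shapley effects can be estimated without bias from a number of solves per sample that does not grow with the number of inputs. The error for each input is on the scale of its own residual bound. For networks, and for compliance outputs with bounded element ranks or coefficient ranges, the variance for every total effect is within a factor $3.5$ of that of the full pick-freeze design.

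The method requires linearized and adjoint solves, and the constant in the general theorem is large. Relative accuracy depends on the kurtosis of the differences, as it does for pick-freeze, and on the absence of strong cancellation. Nonsmooth outputs and equations that lose stability are not covered. In particular, we make no claim for the maximum temperature in the combustion model of [18]. We have not carried out numerical experiments. Since the samples (12) are unbiased, they can be inserted into the telescoping estimators of [18] over a hierarchy of discretizations, and the further gain from doing so remains to be quantified.

## REFERENCES

[1] N. Agarwal, B. Bullins, and E. Hazan, *Second-order stochastic optimization for machine learning in linear time*, J. Mach. Learn. Res., 18 (2017), pp. 1–40.

[2] M. Aufiero and L. Janson, *Surrogate-based global sensitivity analysis with statistical guarantees via floodgate*, arXiv:2208.05885, 2022.

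[3] C. Bekas, E. Kokiopoulou, and Y. Saad, *An estimator for the diagonal of a matrix*, Appl. Numer. Math., 57 (2007), pp. 1214–1229.

[4] P. Chen, U. Villa, and O. Ghattas, *Taylor approximation and variance reduction for PDE-constrained optimal control under uncertainty*, J. Comput. Phys., 385 (2019), pp. 163–186.

[5] H. Cleaves, A. Alexanderian, H. Guy, R. C. Smith, and M. Yu, *Derivative-based global sensitivity analysis for models with high-dimensional inputs and functional outputs*, arXiv:1902.04630, 2019.

[6] D. C. Cunha, B. V. de Almeida, H. N. Lopes, and R. Pavanello, *Finite variation sensitivity analysis for discrete topology optimization of continuum structures*, arXiv:2104.04571, 2021.

[7] T. O. Dixon, J. E. Warner, G. F. Bomarito, and A. A. Gorodetsky, *Covariance expressions for multi-fidelity sampling with multi-output, multi-statistic estimators: Application to approximate control variates*, arXiv:2310.00125, 2023.

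[8] A. M. Erisman and W. F. Tinney, *On computing certain elements of the inverse of a sparse matrix*, Comm. ACM, 18 (1975), pp. 177–179.

[9] D. J. Eyre and G. W. Milton, *A fast numerical scheme for computing the response of composites using grid refinement*, Eur. Phys. J. Appl. Phys., 6 (1999), pp. 41–47.

[10] F. Gamboa, P. Gremaud, T. Klein, and A. Lagnoux, *Global sensitivity analysis: A novel generation of mighty estimators based on rank statistics*, Bernoulli, 28 (2022), pp. 2345–2374.

[11] A. Janon, *Multifidelity variance reduction for pick-freeze Sobol index estimation*, arXiv:1303.6042, 2013.

[12] M. J. W. Jansen, *Analysis of variance designs for model output*, Comput. Phys. Commun., 117 (1999), pp. 35–43.

[13] N. Lüthen, O. Roustant, F. Gamboa, B. Iooss, S. Marelli, and B. Sudret, *Global sensitivity analysis using derivative-based sparse Poincaré chaos expansions*, arXiv:2107.00394, 2021.

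[14] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, John Wiley & Sons, New York, 1982.

[15] P. T. Nobel, D. LeJeune, and E. J. Candès, *RandALO: Out-of-sample risk estimation in no time flat*, arXiv:2409.09781, 2024.

[16] A. B. Owen, *Better estimation of small Sobol' sensitivity indices*, ACM Trans. Model. Comput. Simul., 23 (2013), pp. 11:1–11:17.

[17] A. B. Owen, *Sobol' indices and Shapley value*, SIAM/ASA J. Uncertain. Quantif., 2 (2014), pp. 245–251.

[18] E. Qian, B. Peherstorfer, D. O'Malley, V. V. Vesselinov, and K. Willcox, *Multifidelity Monte Carlo estimation of variance and sensitivity indices*, SIAM/ASA J. Uncertain. Quantif., 6 (2018), pp. 683–706.

[19] A. Quaglino, S. Pezzuto, and R. Krause, *High-dimensional and higher-order multifidelity Monte Carlo estimators*, arXiv:1807.10521, 2018.

[20] K. Rahnama Rad and A. Maleki, *A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation*, J. R. Stat. Soc. Ser. B, 82 (2020), pp. 965–996.

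[21] C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Oper. Res., 63 (2015), pp. 1026–1043.

[22] A. Saltelli, *Making best use of model evaluations to compute sensitivity indices*, Comput. Phys. Commun., 145 (2002), pp. 280–297.

[23] I. M. Sobol', *Sensitivity estimates for nonlinear mathematical models*, Math. Model. Comput. Exp., 1 (1993), pp. 407–414.

[24] I. M. Sobol' and S. Kucherenko, *Derivative based global sensitivity measures and their link with global sensitivity indices*, Math. Comput. Simulation, 79 (2009), pp. 3009–3017.

[25] D. A. Spielman and N. Srivastava, *Graph sparsification by effective resistances*, SIAM J. Comput., 40 (2011), pp. 1913–1926.

[26] J.-Y. Tissot and C. Prieur, *A randomized orthogonal array-based procedure for the estimation of first- and second-order Sobol' indices*, J. Stat. Comput. Simul., 85 (2015), pp. 1358–1381.
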